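# Adaptive Polynomial Filtering on Quasi-Uniform Spectra: Sharp Degree Exponents for Removing Spurious Ritz Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered subspace iteration for Hermitian interior eigenproblems can retain spurious Ritz values long after it has captured the wanted eigenvectors. We determine how far the choice of polynomial filter can shorten this delay. We consider $n\times n$ matrices with quasi-uniformly spaced eigenvalues, a fixed interval well inside the spectrum, and an oversampled complex Gaussian starting block, in exact arithmetic and without locking. Total degree $O(\log n)$ captures the wanted eigenvectors to accuracy $n^{-6}$. If spurious Ritz values must also be absent, the least total degree is $n^{1/2}$ for filters independent of the starting block and $n^{2/5}$ for filters that depend on it arbitrarily, both up to logarithmic factors. We also determine the trade-off between these extremes. The filters attaining the bounds use the eigenvalues, and the adaptive one comes from an existence argument.

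**Key words.** Subspace iteration, adaptive polynomial filtering, spurious eigenvalues, lower bounds, random matrices

## 1. Introduction

Electronic structure and normal-mode computations often require every eigenpair of a large Hermitian matrix in a prescribed window. When the system grows at fixed resolution, the window stays fixed and the number of wanted eigenpairs grows in proportion to the dimension.

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with orthonormal eigenvectors $v_j$. The *interior eigenvalue problem* asks for the $e$ solutions of
$$Av_j=\lambda_jv_j,\qquad \lambda_j\in[a,b].$$
Polynomial filtered subspace iteration (FSI) starts from a block $G\in\mathbb C^{n\times p}$ with $p>e$. It applies the Rayleigh–Ritz procedure to the range of $\rho(A)G$, where $\rho$ is the product of the filters used so far.

Much effort has gone into designing these filters. EVSL [2] expands a delta function in Chebyshev polynomials, and CJ-FEAST [3] uses a damped expansion of a step function. ChASE [4] adapts the degrees for extremal problems. For interior problems, Xu, Ni, Li and Zhang [1] analyze AdaPolySI, which selects each degree from the current Ritz values. They prove pointwise error bounds for its filters. They also observe that Ritz values with large residuals remain in $[a,b]$ after all wanted pairs have converged, and they add a test to disregard them.

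Such *spurious* Ritz values are a form of spectral pollution [5]. Existing remedies count or flag them [1, 6, 7, 8], or change the extraction step, as in the refined method of Jia and Liu [9] and the randomized method of Shao [10]. Classical convergence theory [1, Lemma 2.1] shows that they eventually disappear if the $p$-th and $(p+1)$-st filtered eigenvalues are separated. It does not say whether better damping or a better adaptive rule could remove them quickly. We know of no earlier lower bound for this question that covers all polynomial filters.

In this paper, we answer the question under Assumption 2.1 below: a quasi-uniform spectrum, a fixed interior interval and a complex Gaussian $G$, in exact arithmetic without locking. The table gives the total degree needed to capture the wanted eigenvectors to accuracy $n^{-6}$ and leave no spurious Ritz pair, with high probability. Capture alone needs only degree $O(\log n)$.

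| Dependence of $\rho$ on $G$ | Necessary degree | Sufficient degree |
|---|---|---|
| none | $c\,(n/\log n)^{1/2}$ | $C\,n^{1/2}\log n$ |
| choice among $n^{C_0m^2}$ filters, $1\le m\le cn^{1/5}$ | $c\,(n/(m\log n))^{1/2}$ | $C\,(n/m)^{1/2}\log n$ |
| arbitrary | $c\,(n/\log n)^{2/5}$ | $C\,n^{2/5}\log n$ |

Here $C_0$ is a sufficiently large constant, and the filters may depend on $A$ in every row. Below the necessary degree, a capturing filter of degree $D$ leaves at least $cn/D^2$ spurious pairs (Theorem 3.7). This count is sharp up to a factor $\log^2n$ for $D\ge C\log n$ (Theorem 4.1). Degree selection with a fixed maximal degree, as in [1], is subject to the lower bound of the first row. General adaptivity lowers the exponent from $1/2$ to $2/5$ (Theorem 4.3), and no further.

The exponent $2/5$ has a short informal explanation. A filter of degree $D$ has a transition zone containing at least about $m=n/D^2$ eigenvalues. Avoiding the resulting spurious pairs requires a coincidence in $G$ of probability roughly $\exp(-m^2)$. There are effectively $\exp(D)$ filters to try, ignoring logarithms, so the threshold is $m^2\approx D$.

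Our proofs draw on several classical ideas. Equation (3.1) is the Marchenko–Pastur equation [11] at spectral parameter zero. The passage from the modulus of a polynomial to its zeros by conjugate functions follows Ganelius [12]. Concentration of Ritz values on an unfiltered random subspace was proved by Meckes and Meckes [13], whereas we need arbitrary weights. The scale $\sqrt n$ is familiar from polynomials bounded on a grid [14], and the two-sided Chebyshev filter of Section 4.1 is standard; see, e.g., [15].

Section 2 fixes the setting. Section 3 proves the lower bounds, Section 4 constructs the filters that attain them, and Section 5 concludes.

We write $X_S$ for the rows of $X$ indexed by $S$, $s_{\min}(X)$ for its least singular value, and $\|X\|$ for its spectral norm. The $k$-th largest entry of a vector $w$ is $w_{(k)}$, and $\mathbf 1_k$ is the vector of $k$ ones. The elementary symmetric polynomials $\sigma_k$ are defined by $f_d(t)=\prod_j(1+d_jt)=\sum_k\sigma_k(d)t^k$. A *Gaussian* matrix has independent standard complex normal entries.

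## 2. Preliminaries

### 2.1. Filtered subspaces and spurious Ritz pairs

**Assumption 2.1.** The numbers $-1<a<b<1$, $0<c_1\le c_2$ and $\mu>1$ are fixed. The eigenvalues $-1=\lambda_1<\dots<\lambda_n=1$ satisfy
$$c_1/n\le\lambda_{j+1}-\lambda_j\le c_2/n .$$
The block $G\in\mathbb C^{n\times p}$ is Gaussian, $p\ge\mu e$, and at least $10p$ eigenvalues lie on each side of $[a,b]$.

An example is an equispaced spectrum with $[a,b]=[-0.02,0.02]$ and $p=\lceil1.8e\rceil$. The assumption is in force throughout. Constants $c,C>0$ depend only on $a,b,c_1,c_2,\mu$, and $n$ is sufficiently large. Note that $e\ge cn$, $p-e\ge cn$ and $p\le n/20$. Put $\mathcal I=\{j:\lambda_j\in[a,b]\}$.

A *filter* is a nonzero complex polynomial of degree at most $n/2$. In exact arithmetic and without locking, the search space of FSI is $\mathcal S=\operatorname{range}\rho(A)G$, where $\rho$ is the product of the filters applied. Let $\Pi$ be the orthogonal projector onto $\mathcal S$. Let $(\hat\lambda_i,\hat v_i)$, $1\le i\le p$, be the Ritz pairs, with orthonormal $\hat v_i$ and residuals $r_i=A\hat v_i-\hat\lambda_i\hat v_i$.

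**Definition 2.2.** The filter $\rho$ *captures* $[a,b]$ if $\operatorname{dist}(v_j,\mathcal S)\le n^{-6}$ for all $j\in\mathcal I$. A Ritz pair is *spurious* if $\hat\lambda_i\in[a,b]$ and $\|r_i\|\ge(b-a)/10$.

By unitary invariance we take $A$ diagonal, so the $v_j$ are coordinate vectors. Almost surely all $p\times p$ submatrices of $G$ are nonsingular. Ritz values, residual norms and the distances above depend on $\rho$ only through the *weights* $w_j=|\rho(\lambda_j)|^2$, up to a common factor. We may therefore replace $\rho(A)$ by $\operatorname{diag}(w)^{1/2}$. With
$$M(d)=G^*\operatorname{diag}(d)G,\qquad d(z)=\big((\lambda_j-z)w_j\big)_{j=1}^n,$$
we have
$$\det M(d(z))=\det M(w)\prod_{i=1}^p(\hat\lambda_i-z).\tag{2.1}$$
The number $\hat N(x)$ of Ritz values below $x$ equals the number of negative eigenvalues of $M(d(x))$.

If $|S|=p$ and $\rho(\lambda_i)\ne0$ for $i\in S$, then $\mathcal S$ is the graph $\{y:y_{S^c}=Zy_S\}$, where
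$$Z_{ji}=\frac{\rho(\lambda_j)}{\rho(\lambda_i)}Y_{ji},\qquad Y=G_{S^c}G_S^{-1}.\tag{2.2}$$
If $\Pi'$ projects onto the graph of another matrix $Z'$, then
$$\operatorname{dist}(v_i,\mathcal S)\le\|Z_{:,i}\|\ \ (i\in S),\qquad\|\Pi-\Pi'\|\le\|Z-Z'\|,\qquad\sum_i\|r_i\|^2=\|(I-\Pi)A\Pi\|_F^2.\tag{2.3}$$

Let $\ell=(b-a)/5$. Fix a smooth function $\psi$ supported in $[a+\ell,b-\ell]$, equal to $1$ on $[a+2\ell,b-2\ell]$, and monotone on the two remaining pieces. The *excess* of $\rho$ is
$$\operatorname{exc}(\rho)=\sum_{i=1}^p\psi(\hat\lambda_i)-\sum_{j=1}^n\psi(\lambda_j).$$

**Lemma 2.3.** *A capturing filter has at least $\operatorname{exc}(\rho)-1$ spurious Ritz pairs.*

*Proof.* Since $r_i\perp\mathcal S$ and $\|r_i\|\le1$,
$$|\lambda_j-\hat\lambda_i|\,|v_j^*\hat v_i|=|v_j^*r_i|\le n^{-6}\qquad(j\in\mathcal I).$$
For each $j\in\mathcal I$, mark an index $i$ maximizing $|v_j^*\hat v_i|$. It has $|v_j^*\hat v_i|^2\ge1/n$, so $|\lambda_j-\hat\lambda_i|\le n^{-5}$. The marked indices thus contribute at most $\sum_j\psi(\lambda_j)+1$ to $\sum_i\psi(\hat\lambda_i)$. Hence at least $\operatorname{exc}(\rho)-1$ unmarked Ritz values lie in $[a+\ell,b-\ell]$.

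For such an $i$, we have $|v_j^*\hat v_i|^2\le1/2$ for every $j\in\mathcal I$. By the eigenvalue separation, $|v_j^*\hat v_i|\le Cn^{-5}$ for all but one $j\in\mathcal I$. Therefore $\sum_{j\notin\mathcal I}|v_j^*\hat v_i|^2\ge1/4$, and $\|r_i\|\ge\ell/2$. ∎

### 2.2. Gaussian matrices

We use three known formulas. See [16] for (G1) and (G3). Formula (G2) is the Gaussian average of a Schur function [17] for a rectangular partition, combined with the dual Jacobi–Trudi identity.

**(G1)** The map taking $V\in\mathbb C^{(N+\alpha)\times N}$ to the unordered eigenvalues of $V^*V$ sends $\pi^{-N(N+\alpha)}dV$ to
$$\mathcal Z_{N,\alpha}^{-1}\prod_{i<j}(s_i-s_j)^2\prod_is_i^\alpha\,ds,\qquad\mathcal Z_{N,\alpha}=\prod_{j=0}^{N-1}(j+1)!\,(j+\alpha)!.$$

**(G2)** For $d\in\mathbb R^n$ and an integer $q\ge1$,
$$\mathbb E\,(\det M(d))^q=\prod_{j=0}^{q-1}\frac{(p+j)!}{j!}\cdot\det\big[\sigma_{p-i+j}(d)\big]_{i,j=1}^q .$$

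**(G3)** If $N\ge m+t$, a $t\times m$ corner $X$ of an $N\times N$ Haar unitary matrix has density $\kappa_N\det(I-X^*X)^{N-m-t}$ on $\|X\|\le1$, where $\kappa_N=\pi^{-mt}\prod_{i=1}^m\frac{(N-i)!}{(N-t-i)!}$.

Chebyshev's inequality for the squared Frobenius norm shows that a Gaussian matrix of size $n\times p$ or $n\times(n-p)$ has norm at most $n$ with probability at least $1-Cn^{-2}$. The next lemma is a simple form of an estimate of Szarek [18].

**Lemma 2.4.** *An $N\times N$ Gaussian matrix has $q$ or more singular values in $[0,\tau]$ with probability at most $((N+q-1)\tau^2)^{q^2}$.*

*Proof.* The squared singular values have density $\mathcal Z_{N,0}^{-1}\prod_{i<j}(s_i-s_j)^2\exp(-\sum s_i)$. Choose which $q$ variables are the smallest. Bound their mutual differences by $\tau^2$, and their differences from any other variable $s_j$ by $s_j$. The probability is then at most $\binom Nq\tau^{2q^2}\mathcal Z_{N-q,2q}/\mathcal Z_{N,0}$. Finally,
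$$\frac{\mathcal Z_{N-q,2q}}{\mathcal Z_{N,0}}\le\prod_{i=1}^q\frac{(N-1+i)!}{(N-q+i)!}\le(N+q-1)^{q(q-1)}.\qquad∎$$

## 3. Lower Bounds for Adaptive Polynomial Filtering

We first approximate the random count $\hat N(x)$ by a deterministic function, with a very small failure probability. We then show that this function has excess at least of order $n/D^2$. A union bound over filters accounts for adaptivity.

### 3.1. A deterministic counting function

Let $\mathbb H$ be the open lower half-plane. For $N>p$, let $\mathcal D_N$ consist of the vectors in $\overline{\mathbb H}^N$ with more than $p$ nonzero entries.

**Lemma 3.1.** *There is a continuous map $u:\mathcal D_N\to\overline{\mathbb H}\setminus\{0\}$, analytic on $\mathbb H^N$, such that $u+d_j\ne0$ and the numbers $\xi_j=d_j/(u+d_j)$ satisfy*
$$\sum_j\xi_j=p,\qquad\sum_j|\xi_j|^2\le p.\tag{3.1}$$
*For $d\in\mathbb H^N$, the equation in (3.1) has no other solution in $\overline{\mathbb H}$. Moreover, for $y>0$:*

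1. *if $J$ entries of $d$ have modulus at least $y$, then $|u|\ge(\sqrt{J/p}-1)y$;*
2. *if fewer than $p$ entries have modulus greater than $y$, then $|u|\le(2N+1)y$.*

*Proof.* Let $d\in\mathbb H^N$. The polynomial $R_d(u)=(\sum_j\xi_j-p)\prod_j(u+d_j)$ has degree $N$ and leading coefficient $-p$. It has no real root: for real $u\neq0$ we have $\operatorname{Im}\sum\xi_j=u\sum\operatorname{Im}d_j/|u+d_j|^2\ne0$, and at $u=0$ the sum equals $N$. For $d=-\mathrm i\mathbf 1_N$, its roots are $-\mathrm i(N-p)/p$ and $\mathrm i$, the latter with multiplicity $N-1$. By continuity, $R_d$ always has exactly one root $u(d)$ in $\mathbb H$. This root is simple and hence analytic. Summing
$$\operatorname{Im}(u\xi_j)=\frac{|d_j|^2\operatorname{Im}u+|u|^2\operatorname{Im}d_j}{|u+d_j|^2}\le|\xi_j|^2\operatorname{Im}u$$
gives the inequality in (3.1).

Both bounds on $|u|$ follow from (3.1). For the first, $|d_j|\ge y$ implies $|\xi_j|\ge y/(y+|u|)$. For the second, Cauchy–Schwarz shows that the entries of modulus greater than $y$ contribute at most $\sqrt{p(p-1)}\le p-\frac12$ to $\sum|\xi_j|$. Thus $Ny/(|u|-y)\ge\frac12$ whenever $|u|>y$.

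Now let $d\to d^0\in\mathcal D_N$ from within $\mathbb H^N$. The two bounds keep $u(d)$ away from $0$ and $\infty$. Its cluster set is connected, because $\mathbb H^N$ is convex, and consists of roots of $R_{d^0}$. It is therefore a single point, and $u$ extends continuously. The bound $|u+d_j|\ge|d_j|/\sqrt p$ persists in the limit, so $u+d_j\neq0$ and (3.1) persists too. ∎

Using logarithms with argument in $[-\pi,0]$, define
$$\Phi(d)=\sum_j\log(u+d_j)-(N-p)\log u,\qquad\nu(d)=-\frac1\pi\operatorname{Im}\Phi(d).$$
The function $\Phi$ is continuous and symmetric, and $\Phi(td)=\Phi(d)+p\log t$ for $t>0$. By uniqueness on $\mathbb H^N$ and continuity, appending zeros to $d$ changes neither $u$ nor $\Phi$. By (3.1), the defining expression is stationary in $u$, so
$$\frac{\partial\Phi}{\partial d_j}=\frac1{u+d_j}\quad\text{on }\mathbb H^N.\tag{3.2}$$
For real $d$, (3.1) also gives
$$\bar u\sum_j\frac{d_j}{|u+d_j|^2}=p-\sum_j|\xi_j|^2\ge0.\tag{3.3}$$
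In particular, $d\ge0$ implies $u>0$ and $\nu(d)=0$, while $d\le0$ implies $u<0$ and $\nu(d)=p$. The number $\nu(d)$ will stand in for the number of negative eigenvalues of $M(d)$.

**Lemma 3.2.** *Let $d,d',\beta$ be real vectors, each with more than $p$ nonzero entries, and let $y>0$.*

1. *If $d\le d'$ entrywise, then $\nu(d)\ge\nu(d')$. If $d$ and $d'$ differ in $k$ entries, then $|\nu(d)-\nu(d')|\le k$.*
2. *If $9p$ entries of $d$ have modulus at least $y$, then $|\nu(d,\pm y\mathbf 1_k)-\nu(d)|\le k/\pi$.*
3. *If $\beta\in\mathbb R^{N-h}$ has fewer than $p-h$ entries of modulus greater than $y$, and $H>U:=(2N+1)y$, then*
$$\nu(\beta,-H\mathbf 1_h)-\nu(\beta,H\mathbf 1_h)\ge h-\frac{hU}{H-U}.$$
4. *With $u=u(d)$, we have $|u|^p\max_{|t|=1/|u|}|f_d(t)|\le\exp\operatorname{Re}\Phi(d)$.*

*Proof.* In parts 1–3 we shift all entries by $-\mathrm i\varepsilon$, integrate (3.2), and let $\varepsilon\downarrow0$.

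Monotonicity holds because $\operatorname{Im}(u+d_j)^{-1}>0$. As a function of $d_j\in\mathbb H$, the quantity $(u+d_j)^{-1}$ is analytic, has positive imaginary part, and has modulus at most $1/|\operatorname{Im}d_j|$. It is therefore the Cauchy transform of a positive measure of mass at most $1$. Its imaginary part integrates to at most $\pi$ on each horizontal line, which proves part 1.

For part 2, move the appended entries from $0$ to $\pm y$. Lemma 3.1 gives $|u|\ge2y$ along the way, so each entry changes $\nu$ by at most $1/\pi$.

For part 3, move the last $h$ entries along $\zeta=H\exp(-\mathrm i\varphi)$, $0\le\varphi\le\pi$. Lemma 3.1 gives $|u|\le U$. The increase of $\nu$ is $\frac h\pi\int_0^\pi\operatorname{Re}\frac{\zeta}{\zeta+u}\,d\varphi$, and the integrand is at least $1-U/(H-U)$.

For part 4, let $|z|=|u|$. From $\log s\le s-1$,
$$\sum_j\log\frac{|z+d_j|^2}{|u+d_j|^2}\le2(\operatorname{Re}z-\operatorname{Re}u)\sum_j\frac{d_j}{|u+d_j|^2}.$$
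By (3.3), either the last sum vanishes, or $u$ is real and has the same sign as that sum. In both cases the right side is nonpositive. Hence $|f_d(1/z)|\le|f_d(1/u)|=|u|^{-p}\exp\operatorname{Re}\Phi(d)$. ∎

### 3.2. Accuracy of the counting function

The following estimate holds however widely the weights vary.

**Theorem 3.3.** *Let $q$ be even with $2\le q\le p/2$. Let $w\ge0$ be deterministic, with at least $p+q$ positive entries. With probability at least $1-2n^{-q^2}$,*
$$\left|\int\psi'(x)\big(\hat N(x)-\nu(d(x))\big)\,dx\right|\le Cq\log n.$$

*Proof.* Scale so that $w_{(p+q)}=1$, and lower the weights of ranks $p-q+1,\dots,p+q$ to $1$. This changes $M(d(x))$ by a matrix of rank at most $2q$, so $\hat N(x)$ changes by at most $2q$. By Lemma 3.2, so does $\nu(d(x))$. We may thus assume that these $2q$ weights equal $1$. Define
$$X(x)=\frac{|\det M(d(x))|}{p!\,\exp\operatorname{Re}\Phi(d(x))},\qquad X_\infty=\frac{\det M(w)}{p!\,\exp\Phi(w)}.$$

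*Step 1: positive moments.* Let $d=d(x)$ and $r=1/|u(d)|$. The Toeplitz matrix $[\sigma_{p-i+j}(d)r^{j-i}]$ has symbol $f_d(r\zeta)/(r\zeta)^p$. By Lemma 3.2(4), its norm is at most $\exp\operatorname{Re}\Phi(d)$. Its determinant is the one in (G2), and the prefactor there is at most $(p!)^qn^{q^2}$. Since $q$ is even,
$$\mathbb EX(x)^q\le n^{q^2}.\tag{3.4}$$

*Step 2: negative moments.* Write
$$(\det M(w))^{-q}=\pi^{-pq}\int_{\mathbb C^{p\times q}}\exp(-\operatorname{tr}V^*M(w)V)\,dV.$$
The expectation of the integrand is $\prod_j\det(I+w_jV^*V)^{-1}$. Apply (G1) and the bound $|s_i-s_j|\le\max(1,s_i)\max(1,s_j)$. With $\sigma_k=\sigma_k(w)$, this gives
$$\mathbb E(\det M(w))^{-q}\le\left(\frac1{(p-q)!}\int_0^\infty\frac{s^{p-q}\max(1,s)^{2q-2}}{f_w(s)}\,ds\right)^q\le\left(\frac{\sigma_{p-q}^{-1}+\sigma_{p+q}^{-1}}{(p-q)!}\right)^q.$$
The last step uses $f_w(s)\ge\sigma_{p-q}s^{p-q}$ on $(0,1)$ and $f_w(s)\ge\sigma_{p+q}s^{p+q}$ on $(1,\infty)$.

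Every $k$-set of indices misses a weight of size at least $w_{(k+1)}$, and every $(k+1)$-set contains a weight of size at most $w_{(k+1)}$. Hence $w_{(k+1)}/n\le\sigma_{k+1}/\sigma_k\le nw_{(k+1)}$, and so $\sigma_{p\pm q}\ge n^{-q}\sigma_p$.

Next, $\sigma_p/\exp\Phi(w)$ is the probability that a sum of independent Bernoulli variables with means $w_j/(u(w)+w_j)$ equals $p$. The mean of this sum is $p$ by (3.1). An integer mean of such a sum is a mode [19], so the probability is at least $1/(n+1)$. Combining these estimates,
$$\mathbb EX_\infty^{-q}\le(2n+2)^qn^{2q^2}\le n^{3q^2}.\tag{3.5}$$

*Step 3: from determinants to counts.* Let $\omega$ be the arcsine probability measure on $[-1,1]$, and let $h=\log(X/X_\infty)$. By (3.4), (3.5) and Markov's inequality, with probability at least $1-2n^{-q^2}$,
$$\int\exp(qh)\,d\omega\le n^{2q^2}n^{4q^2}.\tag{3.6}$$
Consider, for $\operatorname{Im}z>0$, the analytic function
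$$\Psi(z)=\sum_i\log(\hat\lambda_i-z)-\Phi(d(z))+\Phi(w).$$
Its imaginary part is bounded. By (2.1), its boundary values are $h(x)-\mathrm i\pi(\hat N(x)-\nu(d(x)))$, and these are real for $|x|>1$. By reflection, $\Psi$ extends to $\mathbb C\setminus[-1,1]$. The singularity at infinity is removable because the imaginary part is bounded. Letting $z\to-\infty$ and using the homogeneity and continuity of $\Phi$ gives $\Psi(\infty)=0$.

Thus $F(\zeta)=\Psi((\zeta+\zeta^{-1})/2)$ belongs to the Hardy space $H^2$ of the disc, and $F(0)=0$. In particular $\int h\,d\omega=0$. Jensen's inequality and (3.6) now give
$$\int|h|\,d\omega=2\int h_+\,d\omega\le\frac2q\log\big(1+n^{6q^2}\big)\le14q\log n.$$
Let $g(\varphi)=\psi'(\cos\varphi)\sin\varphi$. The integral in the theorem is $\pm\frac1{2\pi}\int_{-\pi}^\pi g\operatorname{Im}F\,d\varphi$, and $\operatorname{Im}F$ is the conjugate function of $h(\cos\varphi)$. Moving the conjugation to $g$ bounds this integral by $\|\tilde g\|_\infty\int|h|\,d\omega$. The conjugate $\tilde g$ is bounded because $g$ is smooth. ∎

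### 3.3. The transition zone of a filter

We need a Markov-type inequality that holds at some endpoint of a sublevel set, however many components that set has. Let $E$ be a finite union of nondegenerate compact intervals, and write $\omega_E$ for its equilibrium probability measure and for the density of that measure. The Bernstein inequality of Baran and Totik [20] states that
$$|Q'(t)|\le\pi K\omega_E(t)\max_E|Q|\qquad(\deg Q\le K,\ t\in\operatorname{int}E).\tag{3.7}$$
For a component $I=[\alpha,\beta]$, the balayage of $\omega_E$ onto $I$ is the arcsine measure of $I$. The formula for the balayage of a point mass [21, Sections II.4 and IV.1] then gives
$$\phi(t):=\pi\omega_E(t)\sqrt{(t-\alpha)(\beta-t)}=1-\int_{E\setminus I}\frac{\sqrt{(s-\alpha)(s-\beta)}}{|s-t|}\,d\omega_E(s),\quad t\in(\alpha,\beta).\tag{3.8}$$

**Lemma 3.4.** *Let $Q$ be a real polynomial of degree at most $K$, nonnegative on a compact interval $J$, with $\max_JQ>y>0$. Suppose $E=\{t\in J:Q(t)\le y\}$ has length $|E|>0$, and let $0<\gamma<1$. Then $(1-\gamma)y<Q\le y$ on a subinterval of $J$ of length $\delta=\gamma^2|E|/(3000K^2)$.*

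*Proof.* Discard the isolated points of $E$. Every component has an endpoint where $Q=y$, so there are at most $K$ components. Those of length at least $|E|/(2K)$ have total length at least $|E|/2$. One of them, say $I$, therefore satisfies $\omega_E(I)\le2|I|/|E|$.

By (3.8), $\phi$ is concave and nonnegative on $I$. Hence $\phi\ge\frac14\sup\phi$ on the middle half of $I$, which has arcsine measure $\frac13$. This gives
$$\sup\phi\le12\,\omega_E(I)\le12\sqrt{\omega_E(I)}\le12\sqrt{2|I|/|E|}.$$
An end segment of $I$ of length $\delta$ has arcsine measure at most $\sqrt{\delta/|I|}$. Its $\omega_E$-measure is thus at most $12\sqrt{2\delta/|E|}$. By (3.7), $Q$ varies on it by at most $12\pi Ky\sqrt{2\delta/|E|}<\gamma y$. Take the segment at an endpoint where $Q=y$. ∎

We apply this as follows. When $x$ moves to the right inside $[a,b]$, the negative entries of $d(x)$ grow in modulus and the positive ones shrink. By Lemma 3.4, at least about $n/D^2$ entries cross each relevant level. After reordering, the effect is at least that of turning this many large positive entries into large negative ones, apart from a correction involving small entries.

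**Lemma 3.5.** *There is $c_0>0$ such that the following holds. Let $\rho$ have degree at most $D$, where $1\le D\le\sqrt n$. Put $k=\lfloor c_0n/D^2\rfloor$, let $1\le q\le k/2$, and normalize $w_{(p+q)}=1$. Suppose $w_j\ge n^4$ for all but at most $q$ indices $j\in\mathcal I$. Then, for $x\in[a+\ell,a+2\ell]$ and $x'\in[b-2\ell,b-\ell]$,*
$$\nu(d(x'))-\nu(d(x))\ge\#\{j:x<\lambda_j\le x'\}+k/3-2q-C.$$

*Proof.* Write $d=d(x)$, $d'=d(x')$, $H=n^3$ and $\gamma=\ell/2\le1/5$. Let $L$, $T$ and $R$ index the eigenvalues in $[-1,x]$, $(x,x']$ and $(x',1]$, respectively. Since $x'-x\ge\ell$,
$$|d_j|\le(1-\gamma)|d_j'|\quad(j\in L),\qquad d_j'\le(1-\gamma)d_j\quad(j\in R).\tag{3.9}$$

*Step 1: every level is crossed.* Let $y_L$ be the $9p$-th largest of the $|d_j|$, $j\in L$. At most $D+1$ of these vanish, and fewer than $p+q$ weights exceed $1$. Hence $0<y_L\le2$.

For $y\in[y_L,H]$, apply Lemma 3.4 to $Q(t)=(x-t)|\rho(t)|^2$ on $[-1,x]$, with $K=2D+1$. If $c_0$ is small, $[a,a+\ell/2]$ contains more than $q$ eigenvalues, so $\max Q\ge\ell n^4/2>H$. The sublevel set contains more than $p$ eigenvalues in at most $K$ components. Its length is thus at least $(p-K)c_1/n\ge c$. The lemma provides an interval of length $c/D^2$, so for small $c_0$,
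$$\#\{j\in L:(1-\gamma)y<|d_j|\le y\}\ge k\qquad(y_L\le y\le H).\tag{3.10}$$

*Step 2: reordering.* By (3.9) and (3.10), the difference
$$\#\{j\in L:|d_j'|>y\}-\#\{j\in L:|d_j|>y\}$$
is nonnegative for all $y>0$, and at least $k$ for $y\in[y_L,H]$. Therefore, after sorting both vectors,
$$(d_L',-y_L\mathbf 1_k)\le(d_L,-H\mathbf 1_k).$$
Let $y_R$ be the $9p$-th largest entry of $d_R'$. The same argument for $(t-x')|\rho(t)|^2$ on $[x',1]$ gives $(d_R,y_R\mathbf 1_k)\ge(d_R',H\mathbf 1_k)$ after sorting.

For all but $q+C$ indices $j\in T$, we have $d_j\ge H$ and $d'_j\le-H$. By (3.9), $d'$ has $9p$ entries of modulus at least $y_L$, and $d$ has $9p$ entries of modulus at least $y_R$. Put $\beta=(d_L,d_R')$ and $h=|T|+k$. Parts 1 and 2 of Lemma 3.2 give
$$\begin{aligned}\nu(d')&\ge\nu(d',-y_L\mathbf 1_k)-k/\pi\ge\nu(\beta,-H\mathbf 1_h)-k/\pi-q-C,\\ \nu(d)&\le\nu(d,y_R\mathbf 1_k)+k/\pi\le\nu(\beta,H\mathbf 1_h)+k/\pi+q+C.\end{aligned}\tag{3.11}$$

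*Step 3: changing the signs.* At least $|T|-q$ of the weights exceeding $1$ belong to $T$. So $\beta$ has fewer than $p+2q-|T|$ entries of modulus greater than $2$. By (3.10) with $y=4$ and $y=8$, at least $2k$ of them have modulus at most $8$. Thus fewer than $p+2q-|T|-2k\le p-h$ entries of $\beta$ have modulus greater than $8$.

Lemma 3.2(3) applies with $y=8$, $N=n+k\le2n$ and $U\le40n$. It gives
$$\nu(\beta,-H\mathbf 1_h)-\nu(\beta,H\mathbf 1_h)\ge h-1.$$
Combine this with (3.11) and $1-2/\pi>1/3$. ∎

### 3.4. Spurious eigenvalues

We first treat a single filter.

**Lemma 3.6.** *There is $c>0$ such that the following holds. Let $\rho$ be a deterministic filter of degree at most $D$, where $D\ge1$, and let $q\ge2$ be even with $q\log n\le cn/D^2$. Then the event*
$$\|G\|\le n,\qquad\max_{j\in\mathcal I}\operatorname{dist}(v_j,\mathcal S)\le n^{-5},\qquad\operatorname{exc}(\rho)<\frac{c_0n}{5D^2}$$
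*has probability at most $2n^{-q^2}$.*

*Proof.* Normalize $w_{(p+q)}=1$. Suppose first that $w_j<n^4$ on a set $T\subset\mathcal I$ with $|T|=q$. Choose a set $S$ of $p$ indices outside $T$ on which $w_j\ge1$. Define a linear map $y\mapsto z$ on $\operatorname{span}\{v_j:j\in T\}$ by $\operatorname{diag}(w)^{1/2}Gz=\Pi y$. On the stated event, a unit vector $y$ in this span satisfies $\|y-\Pi y\|\le n^{-9/2}$. Hence
$$\|G_Sz\|\le\|(\Pi y)_S\|\le n^{-9/2},\qquad\tfrac12\le\|(\Pi y)_T\|\le n^3\|z\|.$$
Thus $\|G_Sz\|\le\|z\|/n$ on a subspace of dimension $q$. By Lemma 2.4, this has probability at most $n^{-q^2}$.

If there is no such $T$, Lemma 3.5 applies. Average its conclusion against the probability density $-\psi'(x)\psi'(x')$ on $[a+\ell,a+2\ell]\times[b-2\ell,b-\ell]$. This gives
$$-\int\psi'(x)\nu(d(x))\,dx-\sum_j\psi(\lambda_j)\ge k/3-2q-C.$$
Since $\sum_i\psi(\hat\lambda_i)=-\int\psi'\hat N$, Theorem 3.3 yields $\operatorname{exc}(\rho)\ge k/3-Cq\log n$ with probability at least $1-2n^{-q^2}$. For small $c$, this bound is at least $c_0n/(5D^2)$. ∎

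**Theorem 3.7.** *Under Assumption 2.1, there are $c,C>0$ with the following property. Let $D\ge1$, and let $\mathcal F$ be a deterministic set of filters of degree at most $D$, which may depend on $A$. Suppose that one of the following holds:*

1. *$|\mathcal F|\le n^{m^2}$ and $D\le c\sqrt{n/(m\log n)}$ for some $m\ge1$;*
2. *$\mathcal F$ consists of all filters of degree at most $D$, and $D\le c(n/\log n)^{2/5}$.*

*Then, with probability at least $1-Cn^{-2}$, every $\rho\in\mathcal F$ that captures $[a,b]$ has at least $cn/D^2$ spurious Ritz pairs.*

*Proof.* In case 1, choose an even $q$ with $m^2+2\le q^2\le Cm^2$. Apply Lemma 3.6 to each filter, take a union bound, and use Lemma 2.3.

In case 2, we reduce to a finite family. Normalize each filter by $w_{(p)}=1$. Its *type* is the list of signs of
$$w_j-\exp(l/n),\qquad1\le j\le n,\quad l\in\mathbb Z,\quad|l|\le n^3.$$
These are $n(2n^3+1)$ affine functions of the $2D+1$ real coefficients of $|\rho(t)|^2$. A list of $N$ affine functions on $\mathbb R^v$ has at most $\sum_{i\le v}2^i\binom Ni\le(2N+1)^v$ sign patterns. So there are at most $n^{15D}$ types. Fix one representative filter of each type.

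Choose an even $q$ with $15D+2\le q^2\le CD$. The bound on $D$ gives the hypothesis of Lemma 3.6. With probability at least $1-Cn^{-2}$, no representative falls in the event of that lemma, $\|G\|\le n$, and $s_{\min}(G_S)\ge\exp(-n)$ for every $S$ of size $p$. The last property fails with probability at most $2^nn\exp(-2n)$, by Lemma 2.4. We work on this event.

Let $\bar w$ be $w$ clipped to the interval $[\exp(-n^2),\exp(n^2)]$, and let $S$ index $p$ largest weights. In
$$Z=\operatorname{diag}(w_{S^c})^{1/2}\,Y\operatorname{diag}(w_S)^{-1/2},$$
both diagonal factors have norm at most $1$, and clipping changes them by at most $\exp(-n^2/2)$. Since $\|Y\|\le n\exp(n)$, clipping changes $\Pi$ by at most $\exp(-n)$. The numbers $\hat\lambda_i+2$ are the nonzero eigenvalues of $\Pi(A+2I)\Pi$, so the ordered Ritz values change by at most $6\exp(-n)$.

If $w$ and $w'$ have the same type, then $|\log(\bar w_j/\bar w'_j)|\le1/n$ for all $j$. The Rayleigh quotient
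$$\frac{\sum_j\lambda_j\bar w_j|(Gz)_j|^2}{\sum_j\bar w_j|(Gz)_j|^2}$$
then changes by at most $3/n$ when $\bar w$ is replaced by $\bar w'$. By the min–max principle, so do the ordered Ritz values. The two clipped subspaces differ by a diagonal map of condition number at most $2$, so their distances to each $v_j$ agree within a factor $2$.

Consequently, if $\rho$ captures $[a,b]$, the subspace of its representative $\rho'$ is within $n^{-5}$ of every $v_j$, $j\in\mathcal I$. Moreover $|\operatorname{exc}(\rho)-\operatorname{exc}(\rho')|\le C$. Hence $\operatorname{exc}(\rho)\ge c_0n/(5D^2)-C$, and Lemma 2.3 completes the proof. ∎

**Remark 3.8.** The theorem holds for all members of $\mathcal F$ at once, so the filter may be selected with full knowledge of $G$. Consider the filters of [1] with fixed damping and a fixed maximal degree $k$, used without locking. The product of $i$ of them has degree at most $ki$ and is one of at most $(i+1)^k$ polynomials. Apply case 1 for each $i$, with constants now depending on $k$. With probability at least $1-C/n$, every iterate $i\le c\sqrt{n/\log n}$ that captures $[a,b]$ has at least $cn/i^2$ spurious pairs, whatever rule selects the degrees.

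## 4. Filters Attaining the Bounds

### 4.1. A filter independent of the starting block

Let $B$ be a set of between $p$ and $2p$ consecutive indices. Assume that it contains $\mathcal I$ and at least $\lfloor(p-e)/2\rfloor$ further indices on each side. Let $\alpha<\beta$ be the two eigenvalues adjacent to those indexed by $B$, and define
$$\chi(x)=T_K\Big(1+\tfrac12(x-\alpha)(\beta-x)\Big),$$
where $T_K$ is the Chebyshev polynomial of degree $K$. Then $|\chi(\lambda_j)|\le1$ for $j\notin B$.

For $x\in(\alpha,\beta)$, put $\delta(x)=\min(x-\alpha,\beta-x)$. Since $\sqrt t\le\operatorname{arccosh}(1+t)\le\sqrt{2t}$ on $[0,1]$,
$$\tfrac12\exp\big(cK\sqrt{\delta(x)}\big)\le\chi(x)\le\exp\big(K\sqrt{2\delta(x)}\big).\tag{4.1}$$
The $l$-th eigenvalue from $\alpha$ or $\beta$ is at distance at least $c_1l/n$ from it. Hence
$$\#\{j\in B:\chi(\lambda_j)<n^s\}\le\frac{C_1s^2n\log^2n}{K^2}\qquad(s\ge1).\tag{4.2}$$
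The constants do not depend on $B$.

**Theorem 4.1.** *Under Assumption 2.1, let $C\log n\le D\le n/2$. There is a filter of degree at most $D$, depending on the eigenvalues but not on $G$, with the following properties with probability at least $1-C/n$. It captures $[a,b]$ and has at most $Cn\log^2n/D^2$ spurious Ritz pairs. If $D\ge C\sqrt n\log n$, all $p$ residual norms are at most $n^{-6}$.*

*Proof.* Take $|B|=p$, $K=\lfloor D/2\rfloor$, $\rho=\chi$, and $S=B$ in (2.2). By Lemma 2.4, $\|Y\|\le n^2$ with probability at least $1-C/n$. Every column of $Z$ with $\chi(\lambda_i)\ge n^{20}$ then has norm at most $n^{-18}$. By (4.1), these include all columns in $\mathcal I$, which proves capture.

Let $t$ be the number of other columns. By (4.2), $t\le Cn\log^2n/D^2$. Set the small columns to zero, and let $\Pi'$ project onto the resulting graph. Then $\|\Pi-\Pi'\|\le n^{-17}$. The new graph contains $p-t$ of the eigenvectors, so $(I-\Pi')A\Pi'$ has rank at most $t$ and norm at most $1$. By (2.3),
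$$\sum_i\|r_i\|^2\le2t+n^{-30}.$$
This bounds the number of spurious pairs by $Ct$. If $D\ge C\sqrt n\log n$, then $t=0$. ∎

### 4.2. An adaptive filter

To use a lower degree, we place $k$ extra zeros at unwanted eigenvalues deep inside $(\alpha,\beta)$. They barely affect the filter in its transition zone. They do change the set $S$ in (2.2), and with it the matrix $Y$. We show that some choice of zeros makes the block of $Y$ belonging to the transition zone nearly vanish.

**Lemma 4.2.** *Let $s\ge1$, and let $m,t,k$ be positive integers with $24(2s+1)mt\le k\le n^{2/5}$. Put $N=k+m$. Let $R\in\mathbb C^{t\times N}$ be deterministic with orthonormal rows, and let $X\in\mathbb C^{n'\times N}$ be Gaussian with $n'\ge cn$. For $|J|=k$, let $U_J\in\mathbb C^{N\times m}$ be an orthonormal basis of $\ker X_J$. With probability at least $1-Cn^{-1/6}$, some $J$ satisfies*
$$\|RU_J\|_F\le n^{-s},\qquad s_{\min}(X_J)\ge1/n.\tag{4.3}$$

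*Proof.* Let $E_J$ be the event (4.3). It does not depend on the choice of basis, so we take $U_J$ uniformly random among orthonormal bases of the kernel. Let $V=\pi^{mt}n^{-2smt}/(mt)!$ be the volume of the ball of radius $n^{-s}$ in $\mathbb C^{mt}$.

On this ball, the density in (G3) is at least $\kappa_N(1-n^{-2})^N\ge\kappa_N/2$. The singular values of $X_J$ are independent of its kernel. By Lemma 2.4 applied to a square submatrix, the second condition in (4.3) has probability at least $1/2$. Therefore
$$P:=\mathbb P(E_J)\ge\tfrac14\kappa_NV\ge\tfrac14n^{-(2s+1)mt}\ge\tfrac14n^{-k/24}.\tag{4.4}$$

Suppose $|J\cap J'|=j\le k/2$, and condition on the $j$ shared rows. Let $\Pi_j$ project onto their common kernel, and put $\Sigma_j=R\Pi_jR^*$. Then $RU_J$ is distributed as $\Sigma_j^{1/2}$ times a $t\times m$ corner of a Haar unitary matrix of order $N-j$. By (G3),
$$\mathbb P(E_J\mid\text{shared rows})\le\kappa_{N-j}V(\det\Sigma_j)^{-m}\le4P(\det\Sigma_j)^{-m}.$$

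Expose the shared rows one at a time. Then $\Pi_{i+1}=\Pi_i-zz^*$, where $z$ is a uniform unit vector in the range of $\Pi_i$. Hence
$$\frac{\det\Sigma_{i+1}}{\det\Sigma_i}=1-z^*\big(\Pi_iR^*\Sigma_i^{-1}R\Pi_i\big)z .$$
The matrix in parentheses is an orthogonal projector of rank $t$. Given the earlier rows, the ratio thus has the law $\operatorname{Beta}(N-i-t,t)$. Its moment of order $-2m$ is
$$\prod_{l=1}^{2m}\Big(1+\frac t{N-i-t-l}\Big)\le\exp(8mt/k)\le2,$$
because each denominator is at least $k/4$. Since $\Sigma_0=I$, and $E_J$ and $E_{J'}$ are independent given the shared rows,
$$\mathbb P(E_J\cap E_{J'})\le16\cdot2^jP^2.$$

For $j=0$ the two events are independent, and for $j>k/2$ we use $\mathbb P(E_J\cap E_{J'})\le P$. The fraction of pairs $(J,J')$ with overlap $j$ is at most $(k^2/n')^j\le n^{-j/6}$. By (4.4), the number $\Xi$ of successful sets satisfies
$$\frac{\mathbb E\,\Xi^2}{(\mathbb E\,\Xi)^2}\le1+16\sum_{j\ge1}(2n^{-1/6})^j+4n^{k/24}\sum_{j>k/2}n^{-j/6}\le1+Cn^{-1/6}.$$
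Finally, $\mathbb P(\Xi>0)\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2$. ∎

**Theorem 4.3.** *Under Assumption 2.1, let $m$ be an integer with $1\le m\le cn^{1/5}$. There is a set $\mathcal F$ of at most $n^{Cm^2}$ filters of degree at most $C\sqrt{n/m}\,\log n$, depending on the eigenvalues but not on $G$, with the following property. With probability at least $1-Cn^{-1/6}$, some $\rho\in\mathcal F$ captures $[a,b]$ and has all $p$ residual norms at most $n^{-6}$. In particular, taking $m=\lfloor cn^{1/5}\rfloor$, degree $Cn^{2/5}\log n$ suffices for a filter that depends on $G$.*

*Proof.* *Step 1: the filters.* Put $K=\lceil20\sqrt{C_1n/m}\,\log n\rceil$. Take $B$ as in Section 4.1 with $|B|=p+k+m$, where $k$ is fixed below. Let $O=B^c$.

Order $B$ by increasing $\chi(\lambda_j)$, and let $T_-$ be its first $m$ indices. By (4.2), $\chi\ge n^{20}$ on $B\setminus T_-$. The upper bound in (4.1), applied to the $m$ eigenvalues next to $\alpha$, gives $\chi\le n^s$ on $T_-$ for a constant $s\ge1$. Let $T_+$ be the next $t=\lceil(1+s/20)^2\rceil m$ indices. By (4.2), $\chi\ge n^{s+20}$ on $B\setminus(T_-\cup T_+)$, and by (4.1), $\chi\le n^C$ on $T_+$.

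The numbers $s$ and $t$ do not depend on $k$. We now set $k=\lceil24(2s+1)\rceil mt\le Cm^2$. If $c$ is small in the bound on $m$, then $k\le n^{2/5}$, and $K/(k\log n)$ exceeds any prescribed constant.

Let $\mathcal P$ be the $\lfloor(p-e)/4\rfloor$ indices immediately to the right of $\mathcal I$. Their eigenvalues satisfy $\delta(\lambda_j)\ge2\eta$ for a constant $\eta>0$. By (4.1), $\mathcal P$ is disjoint from $T_\pm$. With $L=\lceil4\eta^{-2}\log n\rceil$, define
$$\rho_J=\chi\,\Omega_J,\qquad\Omega_J(x)=\prod_{j\in J}\Big[1-\big(1-\tfrac14(x-\lambda_j)^2\big)^L\Big],\qquad J\subset\mathcal P,\ |J|=k.$$
There are at most $n^k$ such filters, and their degree is $2K+2kL\le CK$.

We have $0\le\Omega_J\le1$ on $[-1,1]$. Let $i\in B\setminus J$. If $\delta(\lambda_i)\le\eta$, each factor of $\Omega_J(\lambda_i)$ is at least $1-1/n$, so $\Omega_J(\lambda_i)\ge1/2$. Otherwise each factor is at least $c_1^2/(4n^2)\ge n^{-3}$, and (4.1) gives
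$$\rho_J(\lambda_i)\ge\tfrac12n^{-3k}\exp(cK\sqrt\eta)\ge n^{s+20}.$$
Put $S=B\setminus(J\cup T_-)$. Then $|S|=p$ and $\mathcal I\subset S$. The values of $|\rho_J|$ at the eigenvalues obey these bounds:

| Indices | $J$ | $O$ | $T_-$ | $T_+$ | $S\setminus T_+$ |
|---|---|---|---|---|---|
| Modulus of $\rho_J$ | $0$ | $\le1$ | $\le n^s$ | $\ge n^{20}/2$ | $\ge n^{s+20}/2$ |

*Step 2: the choice of $J$.* The conclusion depends only on the range of $G$, which is a uniformly random subspace of dimension $p$. We may realize it as $\ker\Gamma^T$ with $\Gamma\in\mathbb C^{n\times(n-p)}$ Gaussian. Then
$$Y^T=-\Gamma_S\Gamma_{S^c}^{-1},\qquad S^c=O\cup J\cup T_-.$$
Condition on $\Gamma_O$. Its kernel has dimension $N=k+m$, and the restrictions of the other rows to this kernel are independent Gaussian vectors. Condition also on $\Gamma_{T_+}$, and let the rows of $R$ be an orthonormal basis of the span of its restricted rows. Apply Lemma 4.2 to the restricted rows indexed by $\mathcal P$, and take the first $J$ satisfying (4.3).

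Let $U$ be an orthonormal basis of $\ker\Gamma_{O\cup J}$. It is independent of $\Gamma_{T_-}$, so $\Gamma_{T_-}U$ is an $m\times m$ Gaussian matrix. By Lemmas 2.4 and 4.2, with probability at least $1-Cn^{-1/6}$, the set $J$ exists and
$$\|\Gamma\|\le n,\qquad s_{\min}(\Gamma_O)\ge1/n,\qquad s_{\min}(\Gamma_{T_-}U)\ge1/n,\qquad\|\Gamma_{T_+}U\|\le n^{1-s}.$$

In an orthonormal basis adapted to $\ker\Gamma_{O\cup J}\subset\ker\Gamma_O\subset\mathbb C^{n-p}$, the matrix $\Gamma_{S^c}$ is block triangular with three diagonal blocks. Each of these has inverse of norm at most $n$, the middle one by (4.3). The off-diagonal part has norm at most $2n$. Hence $\|\Gamma_{S^c}^{-1}\|\le n(1+2n^2+4n^4)\le n^6$, and $\|Y\|\le n^7$.

The columns of $\Gamma_{S^c}^{-1}$ indexed by $T_-$ form the matrix $U(\Gamma_{T_-}U)^{-1}$. Therefore
$$|Y_{ji}|\le\|\Gamma_{T_+}U(\Gamma_{T_-}U)^{-1}\|\le n^{2-s}\qquad(j\in T_-,\ i\in T_+).$$
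Insert these bounds and the table into (2.2). Every entry of $Z$ has modulus at most $2n^{-13}$, so $\|Z\|\le2n^{-12}$. Thus $\Pi$ is within $2n^{-12}$ of the spectral projector onto $\operatorname{span}\{v_i:i\in S\}$. The filter captures $[a,b]$, and $\|r_i\|\le\|(I-\Pi)A\Pi\|\le4n^{-12}$ for all $i$. ∎

## 5. Conclusions

Under Assumption 2.1, in exact arithmetic and without locking, we determined the degree at which a polynomial filter can capture an interior interval and leave no spurious Ritz pair. Up to logarithmic factors, it is $n^{1/2}$ without adaptivity and $n^{2/5}$ with unrestricted adaptivity. Capture alone needs only logarithmic degree. In this setting, no damping or degree rule lets the plain residual test succeed shortly after capture. A solver that is to stop then must identify spurious pairs, as [1] does, or change the extraction step.

The bounds concern Rayleigh–Ritz extraction from a single filtered block, and do not limit other eigensolvers. The filter of Theorem 4.3 shows that the lower bound is sharp, but its selection uses the eigendecomposition and a search over subsets. It remains open whether an efficiently computable rule can achieve an exponent below $1/2$. Our proofs also leave open the exact logarithmic factors, real starting blocks, and iterations with locking.
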